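\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Local Cooperatability Under Finite-Level Quantization for Simultaneously Stabilizable and Detectable Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Meng, Li and Zhang on identical linear discrete-time agents over a fixed digital network. The theorem says that, under simultaneous stabilizability and detectability, finite-level quantized observers achieve inter-agent state observation and cooperative stabilization from any prescribed bounded set of initial conditions. We first let the quantizers have infinitely many levels. The scaled errors then obey one stable linear equation with a bounded input, and a single estimate shows that only finitely many levels are ever used. The numbers of levels are explicit. The same equation also yields the known converse, which assumes uniform bounds on the gains and on the quantization errors, and a scaling factor bounded away from one.
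\end{abstract}

\section{Introduction}

Agents that cooperate over a digital network must learn their neighbors' states from finitely many bits per step. A common way to make this knowledge asymptotically exact is to quantize a prediction error on a geometrically shrinking scale. The analysis then meets a circularity. The quantization error is small only if the quantizer is unsaturated, and the proof that it is unsaturated relies on the earlier errors being small.

Brockett and Liberzon \cite{BL} used a varying scale to stabilize a single plant. Li {\it et al.} \cite{LFXZ} obtained exact average consensus with a shrinking scale and finite-level quantizers. You and Xie \cite{YX} treated general linear agents with measurable states, and Li and Xie \cite{LX} treated double integrators by means of quantized observers. Meng {\it et al.} \cite{MLZ} considered general linear agents of which only the outputs are measured. Their main result, \cite[Theorem 1]{MLZ}, states that simultaneous stabilizability and detectability are sufficient for local cooperatability. They also proved converses under additional hypotheses.

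The only proof of this result known to us is the original one. It resolves the circularity by an induction over time, which carries bounds for the estimation error, the disagreement and the inputs of two quantizers. Later work on related models uses inductions of the same kind; see Qiu {\it et al.} \cite{QXH} for oscillators and Feng and Ishii \cite{FI} for state feedback under denial-of-service attacks. For one plant with quantized input and output, Wakaiki {\it et al.} \cite{WZL} propagate the quantizer ranges by coupled recursions.

In this note we prove \cite[Theorem 1]{MLZ}, with its original protocols, hypotheses and conclusions, by an argument in which the circularity does not arise. We remove the saturation, so that the quantization errors are bounded from the outset. One application of the variation-of-constants formula then bounds the quantizer inputs, and the levels which are never reached can be deleted without changing the trajectory. Compared with \cite{MLZ}, there is no inductive estimate, no expansion of the signal fed to the control quantizer, no Jordan form, and no distinction between stable and unstable agents. We also shorten the proofs of the converses \cite[Theorems 3 and 4]{MLZ}.

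The ingredients have precedents. Bounding a quantizer input by the sum of an impulse response is the classical no-overload calculation for delta-sigma modulators \cite{ST}. In distributed optimization, Michelusi {\it et al.} \cite{MSL} first prove convergence for quantizers whose error bound holds for every input, and count bits afterwards. Measuring disagreement relative to one agent is standard; see, e.g., \cite{MZ}. The triangular structure of the error equations, and the use of an unstable mode for the converse, are taken from \cite{MLZ}. Our contribution is the proof obtained by combining these ideas. It does not invoke any result of the cited papers.

We use the following notation. The maximum norm of a vector and the matrix norm it induces are written $\|\cdot\|$, and their Euclidean counterparts are written $\|\cdot\|_2$. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and $\mathbf 1$ is a column of ones. A list of vectors in parentheses stands for the column obtained by stacking them.

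\section{Problem Formulation}

We recall the setting of \cite{MLZ}. There are $N$ agents
\begin{equation}\label{agent}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^p$ and $t=0,1,\dots$. They communicate over a directed graph $\mathscr G$ with weights $a_{ij}\ge0$, where $a_{ii}=0$, and $a_{ij}>0$ means that $j$ sends to $i$. The Laplacian $\mathcal L$ is given by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$, so that $\mathcal L\mathbf 1=0$. Its eigenvalues, listed with multiplicity, are $\lambda_1=0,\lambda_2,\dots,\lambda_N$.

For a step $\alpha\in(0,1]$, let $Q_{\alpha,\infty}$ be rounding to a nearest multiple of $\alpha$. To break ties as in \cite{MLZ}, put $Q_{\alpha,\infty}(y)=\alpha\lfloor y/\alpha+1/2\rfloor$ for $y\ge-\alpha/2$, and $Q_{\alpha,\infty}(y)=-Q_{\alpha,\infty}(-y)$ otherwise. For a positive integer $L$, the finite-level quantizer $Q_{\alpha,L}$ is $Q_{\alpha,\infty}$ clipped to $[-\alpha L,\alpha L]$. Both act on vectors componentwise, and
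\begin{align}
&\|y-Q_{\alpha,\infty}(y)\|\le 1/2&&\text{for all }y,\label{q1}\\
&Q_{\alpha,L}(y)=Q_{\alpha,\infty}(y)&&\text{if }\|y\|\le\alpha L.\label{q2}
\end{align}

The encoder of agent $j$ keeps estimates $\hat x_j$ and $\hat u_j$ of its state and input. It updates them by
\begin{equation}\label{enc}
\left\{
\begin{aligned}
\hat x_j(t+1)&=A\hat x_j(t)+B\hat u_j(t)+\gamma^tG\,Q_{\alpha,L}(f_j(t)),\\
\hat u_j(t+1)&=\hat u_j(t)+\gamma^tQ_{\alpha_u,L_u}(g_j(t)),
\end{aligned}\right.
\end{equation}
where the quantizer inputs are
\begin{equation}\label{fg}
f_j(t)=\frac{y_j(t)-C\hat x_j(t)}{\gamma^t},\qquad
g_j(t)=\frac{u_j(t+1)-\hat u_j(t)}{\gamma^t}.
\end{equation}
Only the two quantizer outputs are transmitted. Each receiver runs (\ref{enc}) from the same initial values as the sender, so its estimate of $x_j$ equals $\hat x_j$. The control law is
\begin{equation}\label{ctrl}
u_i(t)=K\sum_{j=1}^Na_{ij}\big(\hat x_j(t)-\hat x_i(t)\big).
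\end{equation}

The communication protocol set $\mathscr H(\varrho,L_G)$ consists of the schemes (\ref{enc}) with $\gamma\in(0,\varrho)$, $\alpha,\alpha_u\in(0,1]$, positive integers $L,L_u$, and $G\in\mathbb R^{n\times p}$ with $\|G\|_2<L_G$. The control protocol set $\mathscr U(L_K)$ consists of the laws (\ref{ctrl}) with $K\in\mathbb R^{m\times n}$ and $\|K\|_2<L_K$.

Write $X=(x_1,\dots,x_N)$, and define $\hat X$, $U$, $\hat U$ likewise. The closed loop is an explicit recursion: from $X(t)$, $\hat X(t)$, $\hat U(t)$ one computes, in this order, $U(t)$, $X(t+1)$, $\hat X(t+1)$, $U(t+1)$ and $\hat U(t+1)$. Hence each initial condition determines exactly one trajectory, and this is also true when $L=L_u=\infty$.

The two objectives, inter-agent state observation and cooperative stabilization, are
\begin{equation}\label{goal}
x_j(t)-\hat x_j(t)\to0,\qquad x_i(t)-x_j(t)\to0\qquad\text{for all }i,j.
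\end{equation}
The network $(A,B,C,\mathscr G)$ is \emph{locally cooperatable} if, for all positive $C_x$, $C_{\hat x}$, $C_{\hat u}$, some pair of protocols achieves (\ref{goal}) whenever
\begin{equation}\label{init}
\|X(0)\|<C_x,\quad\|\hat X(0)\|<C_{\hat x},\quad\|\hat U(0)\|<C_{\hat u}.
\end{equation}
It is \emph{globally cooperatable} if one pair achieves (\ref{goal}) from all initial conditions.

\section{Main Results}

The assumptions are those of \cite{MLZ}.

\smallskip
\textbf{A1)} Some $K\in\mathbb R^{m\times n}$ satisfies $\rho(A-\lambda_iBK)<1$ for all $i=2,\dots,N$.

\smallskip
\textbf{A2)} Some $G\in\mathbb R^{n\times p}$ satisfies $\rho(A-GC)<1$; that is, the pair $(A,C)$ is detectable.

\smallskip
We begin with the error equation, which holds for finite and infinite $L$, $L_u$ alike. Let $\Delta$ and $\Delta_u$ be the stacks of the quantization errors $\Delta_j=f_j-Q_{\alpha,L}(f_j)$ and $\Delta_{u,j}=g_j-Q_{\alpha_u,L_u}(g_j)$. Put
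\[
H=U-\hat U,\quad E=X-\hat X,\quad\delta=(x_2-x_1,\dots,x_N-x_1).
\]
With $D=[-\mathbf 1\ \ I_{N-1}]$ and $S=[0\ \ I_{N-1}]^T$, we have $\delta=(D\otimes I_n)X$ and $X=\mathbf 1\otimes x_1+(S\otimes I_n)\delta$. Since $\mathcal L\mathbf 1=0$, (\ref{ctrl}) becomes
\begin{equation}\label{U}
U=-(\mathcal L\otimes K)\hat X=(\mathcal L\otimes K)\big(E-(S\otimes I_n)\delta\big).
\end{equation}
Let $z=(H,E,\delta)$ and $w=(\Delta_u,(I_N\otimes G)\Delta,0)$. Then
\begin{equation}\label{z}
z(t+1)=Mz(t)+\gamma^tw(t),
\end{equation}
where, with $J=I_{N-1}\otimes A-D\mathcal LS\otimes BK$,
\[
M=\begin{pmatrix}
0&0&0\\
I_N\otimes B&I_N\otimes(A-GC)&0\\
0&D\mathcal L\otimes BK&J
\end{pmatrix}.
\]
The first two rows follow from (\ref{agent}) and (\ref{enc}) on writing each quantizer output as its input minus its error. The third row is $\delta(t+1)=(I_{N-1}\otimes A)\delta(t)+(D\otimes B)U(t)$ combined with (\ref{U}).

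In the basis formed by $\mathbf 1$ and the columns of $S$, the matrix $\mathcal L$ is block triangular with diagonal blocks $0$ and $D\mathcal LS$. So $D\mathcal LS$ has eigenvalues $\lambda_2,\dots,\lambda_N$. Triangularizing it over $\mathbb C$ makes $J$ block triangular with diagonal blocks $A-\lambda_iBK$. Therefore
\begin{equation}\label{spec}
\rho(M)=\max\Big\{\rho(A-GC),\ \max_{i\ge2}\rho(A-\lambda_iBK)\Big\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{MLZ}}]\label{suff}
Let $(A,B,C,\mathscr G)$ satisfy \textbf{A1)} and \textbf{A2)}, and let $C_x,C_{\hat x},C_{\hat u}>0$. There are protocols in $\mathscr H(1,+\infty)$ and $\mathscr U(+\infty)$ under which every trajectory with initial condition (\ref{init}) satisfies (\ref{goal}) and
\[
\|\Delta(t)\|\le1/2,\qquad\|\Delta_u(t)\|\le1/2\qquad\text{for all }t\ge0.
\]
\end{theorem}

\noindent\textbf{Proof:}
By (\ref{spec}) we can fix $K$, $G$ and $\gamma$ with $\rho(M)<\gamma<1$. Fix any $\alpha,\alpha_u\in(0,1]$. Put $\ell=\|\mathcal L\otimes K\|$ and
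\begin{gather*}
c=\max\Big\{\ell C_{\hat x}+C_{\hat u},\ C_x+C_{\hat x},\ 2C_x,\ \frac{1+\|G\|}{2\gamma}\Big\},\\
R=c\sum_{k=0}^\infty\big\|(M/\gamma)^k\big\|.
\end{gather*}
The series converges because $\rho(M/\gamma)<1$.

Run the closed loop with $L=L_u=\infty$ from any initial condition (\ref{init}). Then $\|z(0)\|\le c$. By (\ref{q1}), both quantization errors have norm at most $1/2$ at all times, so $\|w(t)\|/\gamma\le c$. Solving (\ref{z}) gives
\begin{equation}\label{est}
\frac{\|z(t)\|}{\gamma^t}
=\bigg\|\Big(\frac M\gamma\Big)^tz(0)+\sum_{k=0}^{t-1}\Big(\frac M\gamma\Big)^k\frac{w(t-1-k)}{\gamma}\bigg\|\le R.
\end{equation}
In particular, this trajectory satisfies (\ref{goal}). By (\ref{U}), $\|U(t)\|\le2\ell R\gamma^t$. Since $U(t+1)-\hat U(t)=U(t+1)-U(t)+H(t)$, the quantizer inputs (\ref{fg}) satisfy
\[
\|f_j(t)\|\le\|C\|R,\qquad\|g_j(t)\|\le(4\ell+1)R.
\]

Now choose positive integers
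\begin{equation}\label{levels}
L\ge\|C\|R/\alpha,\qquad L_u\ge(4\ell+1)R/\alpha_u.
\end{equation}
This choice is the same for all initial conditions (\ref{init}). By (\ref{q2}), the trajectory just considered also satisfies (\ref{enc}) with these finite $L$ and $L_u$, with unchanged quantization errors. By uniqueness, it is the trajectory of the finite-level closed loop. \qed

\begin{remark}
Theorem \ref{suff} is the full statement of \cite[Theorem 1]{MLZ}. The parameter-independent error bounds required there are $W=W_u=1/2$. The proof is also quantitative. Any stabilizing gains, any $\gamma\in(\rho(M),1)$ and any steps $\alpha,\alpha_u\in(0,1]$ may be used. The numbers of levels are given by (\ref{levels}), and $\|z(t)\|\le R\gamma^t$.
\end{remark}

\begin{remark}
The savings over \cite{MLZ} have three sources.
(i) The bound on $w$ is known before anything is known about $z$. The induction on non-saturation is thereby replaced by uniqueness of the solution of a recursion.
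(ii) The input error $H$ is part of the state, so $U$, $\hat U$ and the output innovations are linear functions of $z$. The single estimate (\ref{est}) then replaces the nested convolution bounds for $E$ and $\delta$. It also makes it unnecessary to expand $(g_1,\dots,g_N)$, called $F$ in \cite{MLZ}, and to bound it term by term.
(iii) The coordinates $x_i-x_1$ use only $\mathcal L\mathbf 1=0$. No left eigenvector or Jordan basis of $\mathcal L$ enters, and $0$ need not be a simple eigenvalue. The cases $\rho(A)\ge1$ and $\rho(A)<1$ are thus treated together.
\end{remark}

Equation (\ref{z}) also gives the converse. As in the proof in \cite{MLZ}, the gain bounds are finite, and $W$, $W_u$ are fixed before the radii in (\ref{init}). The next two theorems are proved in the Appendix.

\begin{theorem}[{\cite[Theorem 3]{MLZ}}]\label{nec}
Fix $\varrho\in(0,1)$ and finite positive $L_G$, $L_K$, $W$, $W_u$. Suppose that for all $C_x,C_{\hat x},C_{\hat u}>0$ there are protocols in $\mathscr H(\varrho,L_G)$ and $\mathscr U(L_K)$ under which every trajectory with initial condition (\ref{init}) satisfies (\ref{goal}), $\sup_t\|\Delta(t)\|\le W$ and $\sup_t\|\Delta_u(t)\|\le W_u$. Then the network satisfies \textbf{A1)} and \textbf{A2)}.
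\end{theorem}

In \cite[Theorem 4]{MLZ}, the same conclusion is derived from global cooperatability together with bounded quantization errors. The second hypothesis can be dropped, and more is true.

\begin{theorem}\label{glob}
If $(A,B,C,\mathscr G)$ is globally cooperatable with protocols in $\mathscr H(1,+\infty)$ and $\mathscr U(+\infty)$, then $\rho(A)<1$. In particular, \textbf{A1)} and \textbf{A2)} hold with $K=0$ and $G=0$.
\end{theorem}

\begin{remark}
Thus, when $\rho(A)\ge1$, the protocols in Theorem \ref{suff} cannot be chosen independently of the radii in (\ref{init}).
\end{remark}

\section{Numerical Example}

Any bound on the quantizer inputs of the unsaturated loop can take the place of (\ref{levels}). We illustrate this by hand on the network simulated in \cite{MLZ}, where
\[
A=\begin{pmatrix}1&0.1\\0&0.5\end{pmatrix},\quad
B=\begin{pmatrix}1\\1\end{pmatrix},\quad
G=\begin{pmatrix}0.5\\0\end{pmatrix},
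\]
$C=[1\ \ 0]$, $K=[0.2\ \ 0]$, $\gamma=0.95$ and $\alpha=\alpha_u=1$. Each of the agents $i=1,2,3,4$ has one neighbor, with unit weight, namely $j=2,1,1,2$, respectively. We take $x_i(0)\in[0,5]^2$ and start the encoders at zero.

Write $v\preceq a$ if $|v(t)|\le\gamma^ta$ for all $t$, with absolute values and inequalities taken entrywise. If $v(t+1)=Pv(t)+q(t)$, $q\preceq b$, $|v(0)|\le a$ and $|P|a+b\le\gamma a$, then $v\preceq a$.

Let $L=L_u=\infty$. Then $u_i-\hat u_i\preceq0.53$. The rule above, with $P=A-GC$ and $b=(0.78,0.53)$, gives $x_i-\hat x_i\preceq(5,5)$. So $f_i$ and its quantized value are at most $5$ in modulus. Hence $\eta_i=\hat x_j-\hat x_i$ satisfies $u_i=K\eta_i$ and
\[
\eta_i(t+1)=(A-BK)\eta_i(t)+Bu_j(t)+q_i(t),\quad q_i\preceq(6.1,1.1).
\]
For $i=1,2$ we have $u_j=-u_i$. The rule with $P=A-2BK$ gives $\eta_i\preceq(25,25)$, so $u_1,u_2\preceq5$. The rule with $P=A-BK$ and $b=(11.1,6.1)$ then gives $\eta_i\preceq(125,70)$ for every $i$. It follows that
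\[
u_i(t+1)-u_i(t)\preceq0.2\,(25+7+5+6.1)=8.62,
\]
and so $|g_i|\le9.15$. Thus any $L\ge5$ and $L_u\ge10$ achieve (\ref{goal}) from all these initial conditions. This includes the values $L=L_u=20$ simulated in \cite{MLZ}.

\section{Conclusion}

We have reproved that simultaneous stabilizability and detectability imply local cooperatability with finite-level quantizers. The proof consists of one linear estimate for the unsaturated loop, followed by deletion of the unused levels. The same error equation gives necessity under the uniform bounds of Theorem \ref{nec}.

Two questions raised in \cite{MLZ} are not settled here. One is whether the assumptions remain necessary for local cooperatability without those uniform bounds. The other is whether the data rate can be made independent of the number of agents.

\section*{Appendix}

\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

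\begin{lemma}\label{escape}
Let $P\in\mathbb R^{d\times d}$ with $\rho(P)\ge1$. There is a standard basis vector $\xi\in\mathbb R^d$, depending only on $P$, with the following property. If $\zeta(t+1)=P\zeta(t)+\gamma^t\omega(t)$ with $0<\gamma<1$ and $\sup_t\|\omega(t)\|\le b$, and if $\zeta(0)=r\xi$ with $r>db/(1-\gamma)$, then $\zeta(t)$ does not tend to $0$.
\end{lemma}

\noindent\textbf{Proof:}
Take $v\in\mathbb C^d$ with $\|v\|=1$ and $v^TP=\mu v^T$, where $|\mu|\ge1$. Choose $\xi$ with $|v^T\xi|=1$. Then $|v^T\zeta(t+1)|\ge|v^T\zeta(t)|-db\gamma^t$. Summing gives $|v^T\zeta(t)|\ge r-db/(1-\gamma)>0$ for all $t$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{nec}:}
Let $d$ be the dimension of $z$. Put $b=\max\{W_u,\sqrt p\,L_GW\}$, $r=1+db/(1-\varrho)$ and $\bar\ell=\sqrt n\,L_K\|\mathcal L\|$. Take the protocols which the hypothesis provides for
\[
C_x=C_{\hat x}=C_{\hat u}=(2\bar\ell+3)r.
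\]
They satisfy $\|G\|\le\sqrt p\,L_G$ and $\|\mathcal L\otimes K\|\le\bar\ell$. Every real vector $(H_0,E_0,\delta_0)$ of norm $r$ is the value $z(0)$ for an initial condition satisfying (\ref{init}), namely
\begin{gather*}
X(0)=(S\otimes I_n)\delta_0,\qquad\hat X(0)=X(0)-E_0,\\
\hat U(0)=-(\mathcal L\otimes K)\hat X(0)-H_0.
\end{gather*}
Along the resulting trajectory, $\|w(t)\|\le b$. Moreover $z(t)\to0$, by (\ref{goal}) and $H(t+1)=\gamma^t\Delta_u(t)$. Since $r>db/(1-\gamma)$, Lemma \ref{escape} excludes $\rho(M)\ge1$. Now (\ref{spec}) gives \textbf{A1)} and \textbf{A2)}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{glob}:}
Give all agents the same initial state, and let $\hat X(0)=0$ and $\hat U(0)=0$. The recursion keeps the variables of all agents equal, with $U(t)=\hat U(t)=0$. The common estimation error $e=x_j-\hat x_j$ therefore obeys
\[
e(t+1)=Ae(t)-\gamma^tG\,Q_{\alpha,L}(f_j(t)),
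\]
where $\|G\,Q_{\alpha,L}(f_j(t))\|\le\alpha L\|G\|$. By hypothesis $e(t)\to0$ for every $e(0)\in\mathbb R^n$. Lemma \ref{escape} excludes $\rho(A)\ge1$. \qed

\end{document}
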